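# An Upper Bound on the Network Recourse Function with Prescribed Additive Error from Polylogarithmically Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds the expected optimal cost of a network flow problem in which $n$ links have independent, bounded random capacities. The problem is assumed to have a finite optimum throughout the capacity ranges. Let $\Lambda$ be the sum of the lengths of these ranges, multiplied by a bound on the spread of optimal node prices. For each fixed $\varepsilon>0$ we construct a list of $(\log n)^{O(1)}$ scenarios whose average cost is within $\varepsilon\Lambda$ of the expected cost. The same list works for every network, cost vector and supply vector. Adding $\varepsilon\Lambda$ gives a guaranteed upper bound with error at most $2\varepsilon\Lambda$. The bound of Donohue and Birge, by comparison, can require exponentially many scenarios and still err by almost $\Lambda/4$. For small $\varepsilon$, a list that serves all networks needs $\Omega(\log n)$ scenarios in the worst case. The exponent in our count grows polynomially in $1/\varepsilon$, and the constants are too large for direct computation.

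## 1 Introduction

In a two-stage stochastic program with network recourse, a first-stage decision is judged by the expected cost of a flow problem that is solved once the uncertain data are revealed. When many link capacities vary independently, the realizations are too numerous to enumerate. Sampling estimates the expectation, but only with some level of confidence. Bounds that hold with certainty have therefore been studied at length (see Maggioni and Spinelli [13] for a recent survey).

The Edmundson–Madansky bound [12] solves $2^n$ flow problems for $n$ random links. Wallace [17] and Frantzeskakis and Powell [7] obtain much cheaper upper bounds by restricting the ways in which flow may be rerouted. To our knowledge, these cheaper bounds carry no guarantee of reaching a prescribed accuracy.

Donohue and Birge [5] use the fact that links with a common initial node, or a common terminal node, are substitutes (see also Gale and Politof [8] and Granot and Veinott [9]). They move all such links to their low or high values together. Their bound needs $2^k$ evaluations, where $k$ is the number of initial nodes, or of terminal nodes, of random links. The effort remains exponential, and the grouping introduces an error that the user does not control.

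Sample spaces with bounded independence suggest another approach. Pelleriti and Pokutta [15] recently proved lower bounds on the size of linear formulations that separate such spaces. The order of independence relevant to their bounds is logarithmic in the size of the formulation, which leads to sample spaces of quasi-polynomial size. They do not treat recourse problems, and we do not use their results.

This paper shows that network structure permits a polylogarithmic number of evaluations. For any fixed $\varepsilon$, that many scenarios determine the expected cost to within $\varepsilon\Lambda$. Here $\Lambda$ is the total range of the random capacities times a bound on the spread of node prices. The capacities must be independent and bounded, and the flow problem must have a finite optimum throughout their ranges. The topology is arbitrary, and the number of scenarios does not depend on how many deterministic links there are. We know of no earlier deterministic method with this guarantee for general networks, even with polynomially many evaluations.

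As in [5], groups of links move together. Our groups are chosen by hashing, without reference to the network, and are overwritten in successive rounds. This follows the iterated restrictions of Ajtai and Wigderson [2]. Jointly sampled groups also appear in the deterministic submodular maximization of Buchbinder and Feldman [3].

Section 2 states the model. Section 3 bounds the interaction among simultaneous capacity changes on arbitrary sets of links. Section 4 constructs the scenarios and proves the bound. Section 5 gives examples that compare it with [5] and limit further improvement.

## 2 Formulation of the Stochastic Network Flow Problem

Let a directed network have node set $\mathcal N$ and supplies $b_v$. Each link $e$ has a cost $c_e$, a finite lower capacity $l_e$, and an upper capacity $u_e$ that may be infinite. The links numbered $i=1,\dots,n$, with $n\ge2$, have independent random upper capacities $\Phi_i\in[L_i,H_i]$. For $\phi$ in the box $\prod_i[L_i,H_i]$, put $u_i=\phi_i$ and define

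$$
f(\phi)=\min\Big\{\sum_e c_ex_e:\ \sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}x_e=b_v\ \ (v\in\mathcal N),\quad l\le x\le u\Big\}.
$$

We assume that $f$ is finite on the box. By duality, $f(\phi)=\max_\pi D_\phi(\pi)$, where

$$
D_\phi(\pi)=\sum_v b_v\pi_v+\sum_{e=(v,v')}\Big[l_e(c_e-\pi_v+\pi_{v'})-(u_e-l_e)(\pi_v-\pi_{v'}-c_e)^+\Big]
$$

and $\infty\cdot0=0$. Let $K>0$ be any number such that, for each $\phi$ in the box, some optimal $\pi$ lies in $[0,K]^{\mathcal N}$. Errors are measured in units of

$$
\Lambda=K\sum_{i=1}^n(H_i-L_i).
$$

Any $K\ge(|\mathcal N|-1)\max_e|c_e|$ is admissible, and much smaller values are common. For a maximum flow problem, $K=1$. If imbalances can be settled through a common node by uncapacitated links in both directions, each of cost at most $c^*$, then $K=2c^*$ is admissible.

## 3 Properties of the Network Recourse Function

The first step expresses $f$ through a cut problem. Take a directed graph with vertex set $V$ and finite nonnegative edge capacities, and let $\operatorname{cut}(A)$ be the capacity of the edges leaving $A$. For $w\in\mathbb R^V$, write $w(A)=\sum_{v\in A}w(v)$ and

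$$
g(w)=\max_{A\subseteq V}\,[\,w(A)-\operatorname{cut}(A)\,]. \tag{1}
$$

The following reduction uses the standard encoding of integer variables by levels (see Ishikawa [11]).

**Claim 3.1** *Suppose that $K$ and the costs are integers and that all upper capacities are finite. Let $f_K(\phi)=\max\{D_\phi(\pi):\pi\in[0,K]^{\mathcal N}\}$. Then, on the box, $f_K(\phi)$ is an affine function of $\phi$ plus*

$$
g\Big(w^0+\sum_i\phi_id_i\Big),
$$

*where $g$ has the form (1) and $\|d_i\|_1=3K$ for each $i$.*

**Proof:** Replace each $\pi_v$ by $\lfloor\pi_v+\theta\rfloor$, with a common $\theta$ uniform on $[0,1)$. This preserves each term of $D_\phi$ in expectation, so the maximum may be taken over integer $\pi$.

Consider the positive-part term of a random link $i=(v,v')$. If $c_i<-K$, replacing $c_i$ by $-K$ in this term changes the objective by an affine function of $\phi_i$ alone. So assume $c_i\ge-K$. The term then equals the maximum over $\sigma_i\in\{0,\dots,2K\}$ of

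$$
-(\phi_i-l_i)(\sigma_i-\pi_{v'})-(H_i-l_i)\big[(\pi_v-\sigma_i-c_i)^++(\pi_{v'}-\sigma_i)^+\big].
$$

Indeed, the maximum is attained at $\sigma_i=\max(\pi_v-c_i,\pi_{v'})$.

The objective is now affine in the variables $\pi_v,\sigma_i$, less fixed nonnegative multiples of terms $(\xi-\xi'-c)^+$, where $\xi,\xi'$ are variables and $c$ is an integer. Create a vertex $(\xi,\theta)$ for each variable $\xi$ and each positive integer $\theta$ in its range. Encode an assignment by $A=\{(\xi,\theta):\xi\ge\theta\}$. Each variable equals the number of its vertices in $A$, and

$$
(\xi-\xi'-c)^+=\sum_{\theta\in\mathbb Z}\mathbf 1[\xi\ge\theta]\,\mathbf 1[\xi'<\theta-c].
$$

Each summand is a constant, a function of one vertex, or the indicator that an edge leaves $A$. Edges of large capacity from $(\xi,\theta+1)$ to $(\xi,\theta)$ ensure that optimal sets encode assignments. Finally, $\phi_i$ enters only through $\phi_i(\pi_{v'}-\sigma_i)$. Thus $d_i$ has $K$ entries $+1$ and $2K$ entries $-1$. $\square$

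For the rest of this section, fix a function $g$ of the form (1) and nonnegative vectors $y_1,\dots,y_n\in\mathbb R^V$. Put $Y=\sum_i\|y_i\|_1$ and $y_S=\sum_{i\in S}y_i$. In Section 4, $y_i$ will bound the change in $w$ that link $i$ can cause.

**Definition:** The *interaction* of vectors $(z_i)_{i\in S}$ at $w$ is

$$
I_w(z;S)=g\Big(w+\sum_{i\in S}z_i\Big)-g(w)-\sum_{i\in S}\big[g(w+z_i)-g(w)\big].
$$

The *complementarity* of $y,y'\ge0$ at $w$ is

$$
C_w(y,y')=g(w+y)+g(w-y')-g(w+y-y')-g(w).
$$

Write $I_w^\pm(S)=I_w(\pm y;S)$. Write $C_w(S)$ for the sum of $C_w(y_i,y_j)$ over ordered pairs of distinct $i,j\in S$.

The next claim is classical (see Topkis [16]). It is the counterpart for $g$ of the convex marginal returns in [5].

**Claim 3.2** *For $y\ge0$, the increment $g(w+y)-g(w)$ lies in $[0,\|y\|_1]$ and is nondecreasing in $w$. Consequently, $C_w(y,y')$ is nonnegative and nondecreasing in both arguments, and $I_w(\pm z;S)\le I_w^\pm(S)$ whenever $0\le z_i\le y_i$.*

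**Proof:** The range of the increment is immediate from (1). Let $y'\ge0$, and let $A,A'$ be optimal for $w+y$ and $w+y'$. Use $A\cup A'$ for $w+y+y'$ and $A\cap A'$ for $w$. Since cut capacity is submodular,

$$
g(w+y+y')+g(w)\ge g(w+y)+g(w+y').
$$

The consequences follow by increasing one argument at a time. $\square$

A capacity change has both positive and negative entries, so its interactions have no fixed sign. We shall bound them by pairwise complementarities and by interactions of a single sign. This requires a description of the problem near an optimal set.

Fix $w$ and an optimal set $A_0$ in (1). Put $V^+=V\setminus A_0$ and $V^-=A_0$. For $A\subseteq V^+$ and $B\subseteq V^-$, the set $(A_0\cup A)\setminus B$ has objective value

$$
g(w)-G^+(A)-G^-(B)-\chi(A,B). \tag{2}
$$

Here $G^+(A)\ge0$ is the loss from adding $A$ alone, and $G^-(B)\ge0$ is the loss from deleting $B$ alone. The term $\chi(A,B)=\sum_{v\in A,v'\in B}\chi(v,v')$ is the total capacity of the edges between $A$ and $B$, in either direction. Identity (2) can be checked edge by edge.

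Each of $G^\pm$ is the cut function of a graph on $V^\pm$ together with a sink that belongs to no set. To see this, note that $G^\pm(A)$ is a cut function on $V^\pm$ plus an additive function $m(A)$. Because it is nonnegative, the max-flow min-cut theorem gives a flow whose net outflow $o(v)$ is at least $-m(v)$ at every vertex. Take the residual graph of this flow, and join each $v$ to the sink with capacity $o(v)+m(v)$.

**Claim 3.3** *If $|z_i|\le y_i$ componentwise for all $i\in S$, then*

$$
-C_w(S)\le I_w(z;S)\le2C_w(S)+2I_w^+(S)+2I_w^-(S).
$$

The left inequality is similar in spirit to the exchange bounds for M-convex functions in Murota [14].

**Proof:** Assume $|S|\ge2$, since otherwise all terms vanish. Write $z_i=z_i^+-z_i^-$ in positive and negative parts.

1\. *A formulation with nonnegative gains.* For each $i$, add an isolated vertex $t_i^+$ to the graph of $G^+$ and an isolated vertex $t_i^-$ to the graph of $G^-$. Define gains and extend $\chi$ by

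$$
\begin{aligned}
&a_i^+(v)=z_i^+(v),\quad \chi(v,t_i^-)=z_i^-(v)&&(v\in V^+),\\
&a_i^-(v)=z_i^-(v),\quad \chi(t_i^+,v)=z_i^+(v)&&(v\in V^-),\\
&a_i^+(t_i^+)=z_i^+(V^-),\quad a_i^-(t_i^-)=z_i^-(V^+).
\end{aligned}
$$

All other new values are zero. For $J,J'\subseteq S$, maximize over subsets of the enlarged vertex sets to obtain

$$
\beta(J,J')=\max_{A,B}\Big[\sum_{i\in J}a_i^+(A)-G^+(A)+\sum_{j\in J'}a_j^-(B)-G^-(B)-\chi(A,B)\Big].
$$

Among the new vertices, it is optimal to take exactly the $t_i^+$ with $i\in J$ and the $t_j^-$ with $j\in J'$. By (2),

$$
\beta(J,J')=g\Big(w+\sum_{J}z_i^+-\sum_{J'}z_j^-\Big)-g(w)+\sum_{J'}z_j^-(V).
$$

Hence $I_w(z;S)=\beta(S,S)-\sum_i\beta(i,i)$. Claim 3.2 gives $\beta(S,\emptyset)-\sum_i\beta(i,\emptyset)\le I_w^+(S)$, and likewise on the negative side.

2\. *Compatible sets.* Define the losses

$$
\lambda_i^+(A)=\beta(i,\emptyset)-a_i^+(A)+G^+(A),\qquad
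\lambda_j^-(B)=\beta(\emptyset,j)-a_j^-(B)+G^-(B).
$$

They are nonnegative and submodular. The loss of an intersection is therefore at most the sum of the losses of its members.

For $i\ne j$, let $(A_{ij},B_{ij})$ attain $\beta(i,j)$. Then

$$
\lambda_i^+(A_{ij})+\lambda_j^-(B_{ij})+\chi(A_{ij},B_{ij})=C_w(z_i^+,z_j^-)\le C_w(y_i,y_j).
$$

With $A_i=\bigcap_{j\ne i}A_{ij}$ and $B_j=\bigcap_{i\ne j}B_{ij}$, summation gives

$$
\sum_i\lambda_i^+(A_i)+\sum_j\lambda_j^-(B_j)+\sum_{i\ne j}\chi(A_i,B_j)\le C_w(S). \tag{3}
$$

3\. *The left inequality.* For each $i$, take a pair attaining $\beta(i,i)$ and intersect its two sets with $A_i$ and $B_i$, respectively. Its value falls by at most $\lambda_i^+(A_i)+\lambda_i^-(B_i)$, because $\chi$ cannot increase.

Use the unions of the resulting sets as a candidate for $\beta(S,S)$. The gains are nonnegative and $G^\pm$ are subadditive. The additional $\chi$ terms total at most $\sum_{i\ne j}\chi(A_i,B_j)$. By (3), $\beta(S,S)\ge\sum_i\beta(i,i)-C_w(S)$.

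4\. *The right inequality.* Let $(P,Q)$ attain $\beta(S,S)$. Let $U=\bigcup_iA_i$, let $O$ consist of the vertices in at least two of the $A_i$, and put $P_i=A_i\cap(P\cup O)$. We first show that

$$
\sum_iG^+(P_i)+G^+(P\cup U)+G^+(U)\le2\sum_iG^+(A_i)+G^+(P). \tag{4}
$$

Consider an edge $(v,v')$ that leaves exactly $k$ of the $A_i$. Let $\iota$ be 1 if it leaves $P$ and 0 otherwise. The right side of (4) counts the edge $2k+\iota$ times.

- Suppose $v'\in U$. The edge leaves neither $U$ nor $P\cup U$. It can leave $P_i$ without leaving $A_i$ only if $v'\notin P$ and $A_i$ is the only one of the sets containing $v'$. This happens for at most one $i$. When it does, $v\in P\cup O$, so $\iota=1$ or $k\ge1$. The left count is thus at most $2k+\iota$.
- Suppose $v'\notin U$, so that $v$ lies in exactly $k$ of the $A_i$. If $k=0$, the left count is $\iota$. If $k=1$, it is $\mathbf 1[v\in P]+\mathbf 1[v'\notin P]+1\le2+\iota$. If $k\ge2$, it is at most $k+2\le2k$.

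This proves (4). A check of each vertex also gives

$$
a_i^+(P_i)+a_i^+(P\cup U)+a_i^+(U)\ge2a_i^+(A_i)+a_i^+(P).
$$

Sum this over $i$, subtract (4), and bound the values of $P\cup U$ and $U$ by $\beta(S,\emptyset)$. The result is

$$
\sum_i\big[a_i^+(P_i)-G^+(P_i)\big]\ge\sum_ia_i^+(P)-G^+(P)-2I_w^+(S)-2\sum_i\lambda_i^+(A_i). \tag{5}
$$

Construct sets $Q_i$ from $Q$ and the $B_i$ in the same way. They satisfy the negative counterpart of (5). Moreover,

$$
\sum_i\chi(P_i,Q_i)\le\chi(P,Q)+\sum_{i\ne j}\chi(A_i,B_j). \tag{6}
$$

To verify (6), fix a pair $(v,v')$ and let $J=\{i:v\in A_i\}$ and $J'=\{j:v'\in B_j\}$. If both sets have at most one element, the pair is counted on the left at most once, and only when $v\in P$ and $v'\in Q$. Otherwise it is counted at most $|J\cap J'|\le|J||J'|-|J\cap J'|$ times. The latter number is its count in the last sum.

Now use $(P_i,Q_i)$ as a candidate for $\beta(i,i)$. Inequalities (3), (5) and (6) give

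$$
\sum_i\beta(i,i)\ge\beta(S,S)-2I_w^+(S)-2I_w^-(S)-2C_w(S).\qquad\square
$$

The sets used in Section 4 have only the following weak form of independence.

**Definition:** A random set $S\subseteq\{1,\dots,n\}$ is *$p$-sparse* if $\Pr(i\in S)=p$ and $\Pr(i,j\in S)\le2p^2$ for all $i\ne j$.

Pair probabilities control $E[C_w(S)]$ directly. The terms $I_w^\pm(S)$ are harder, since many links may compete for one bottleneck. We compare $S$ with a denser random set. Closely related questions arise in contention resolution under pairwise independence. Gupta, Hu, Kehne and Levin [10] give positive results for several classes of matroids, while Dughmi, Kalayci and Patel [6] show that general matroids admit no constant guarantee. The argument below uses paths and cuts.

**Claim 3.4** *Let $0<p\le q$, let $S$ be $p$-sparse, and let $R$ be a random set with $\Pr(i\in R)=q$ for all $i$. With $\gamma=(p/q)^{1/3}$,*

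$$
E[I_w^\pm(S)]\le\frac pq\,E[I_w^\pm(R)]+5\gamma pY.
$$

**Proof:** Fix a sign and work in the graph of $G=G^\pm$. For an index set $J$, let

$$
r(J)=\min_{A\subseteq V^\pm}\big[y_J(V^\pm\setminus A)+G(A)\big]. \tag{7}
$$

This is the maximum flow into the sink when each vertex $v$ may supply up to $y_J(v)$. By (2), $g(w+y_J)-g(w)=y_J(V)-r(J)$ for the positive sign, and $g(w-y_J)-g(w)=-r(J)$ for the negative sign. In both cases,

$$
I_w^\pm(J)=\sum_{i\in J}r(i)-r(J).
$$

Put $X=E[r(R)]/q$, so that $X\le Y$. It suffices to prove $E[r(S)]\ge pX-5\gamma pY$. This is trivial unless $\gamma<1/4$.

For each outcome of $R$, decompose a maximum flow into paths to the sink. Splitting paths if necessary, give each a label $i\in R$ so that the paths with label $i$ draw at most $y_i(v)$ from each $v$. Average over $R$ and divide by $q$. This yields labelled paths $\rho$ with weights $x_\rho$ of total $X$, with two properties:

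- The paths with any one label $i$ respect the edge capacities and the supplies $y_i$.
- All paths together use at most $1/q$ times the capacity of any edge.

Let $A(S)$ attain (7) for $S$, and let $\mathcal E_\rho$ be the event that $\rho$ meets $A(S)$. On this event, some edge of $\rho$ leaves $A(S)$. Therefore

$$
\sum_\rho x_\rho\Pr(\mathcal E_\rho)\le\frac{E[G(A(S))]}q\le\frac{E[r(S)]}q\le\gamma^3Y.
$$

Call $\rho$ *good* if $\Pr(\mathcal E_\rho)\le\gamma^2$. The good paths have total weight at least $X-\gamma Y$.

Call an index $j$ *active* at a vertex $v$ if $\Pr(j\in S,\ v\in A(S))\ge2\gamma p$. Let $J_\rho$ be the set of indices active at some vertex of $\rho$. For good $\rho$ we have $|J_\rho|<\gamma/p$. Otherwise, Bonferroni's inequality applied to $k=\lceil\gamma/p\rceil$ of these indices would give

$$
\Pr(\mathcal E_\rho)\ge2\gamma pk-k(k-1)p^2=kp\,\big(2\gamma-(k-1)p\big)>\gamma^2.
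$$

For a good path $\rho$ with label $i$, let $v_\rho$ be its first vertex at which $i$ is not active. Such a vertex exists, since no index is active at the sink. Say that $\rho$ is *served* if

$$
i\in S,\qquad v_\rho\notin A(S),\qquad S\cap J_\rho\subseteq\{i\}.
$$

This has probability at least $p-2\gamma p-2p^2(\gamma/p)=p(1-4\gamma)$.

Fix an outcome of $S$, and charge each served path to a term of (7). If the path has label $i$ and starts at $v\notin A(S)$, charge it to $y_i(v)$. Otherwise charge it to its first edge leaving $A(S)$. The tail of that edge precedes $v_\rho$, so $i$ is active there.

Paths with different labels cannot charge the same edge. If they did, the label of one would belong to $S\cap J_\rho$ for the other path $\rho$. By the first property above, no term is overcharged. Hence

$$
E[r(S)]\ge p(1-4\gamma)(X-\gamma Y)\ge pX-5\gamma pY.\qquad\square
$$

At a particular $w$, the terms in Claims 3.3 and 3.4 may be large. A small random perturbation makes them small on average. The device resembles sprinkling in percolation [1], and it is used only in the analysis.

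Fix $0<\eta\le1/2$. Let $N_i,N_i'$ be Poisson processes of unit rate, and let $\alpha,\alpha'$ be uniform on $[0,\eta]$, all independent. Put

$$
\zeta=\sum_i\big(N_i(\alpha)-N_i'(\alpha')\big)y_i,\qquad \bar g(w)=E[g(w+\zeta)].
$$

The positive and negative parts of this sum each have expected norm $\eta Y/2$. By Claim 3.2,

$$
|\bar g(w)-g(w)|\le\eta Y/2. \tag{8}
$$

Let $\bar I_w(z;S)=E_\zeta[I_{w+\zeta}(z;S)]$, which is the interaction for $\bar g$.

**Claim 3.5** *Let $0<p\le q\le1/2$ and let $S$ be $p$-sparse. For fixed $w$ and fixed $z_1,\dots,z_n$ with $|z_i|\le y_i$,*

$$
\big|E[\bar I_w(z;S)]\big|\le pY\Big(\frac{12q}{\eta}+20\,(p/q)^{1/3}\Big).
$$

**Proof:** Let $F(\alpha,\alpha')$ be the expectation of $g(w+\zeta)$ for given $\alpha,\alpha'$. Differentiating the Poisson probabilities, with expectations conditional on $\alpha,\alpha'$, gives

$$
\partial_\alpha F=\sum_iE\big[g(w+\zeta+y_i)-g(w+\zeta)\big]\in[0,Y],\qquad
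-\partial_{\alpha'}\partial_\alpha F=\sum_{i,j}E\big[C_{w+\zeta}(y_i,y_j)\big].
$$

The last sum therefore has average at most $Y/\eta$ over $\alpha'\in[0,\eta]$. Its terms are nonnegative, and $S$ is independent of $\zeta$. Thus

$$
E[C_{w+\zeta}(S)]\le2p^2Y/\eta. \tag{9}
$$

Next put $s=-\ln(1-q)$, so that $s^2\le2q^2$ and $0\le s-q\le s^2/2$. Let $R$ be the set of $i$ for which $N_i$ jumps in $(\alpha,\alpha+s]$. It is independent of $\zeta$ and has marginals $q$. The expected number of jumps of $N_i$ in this interval after the first is $s-q$. For given $\alpha,\alpha'$, it follows that

$$
\begin{aligned}
E[I^+_{w+\zeta}(R)]&=E[g(w+\zeta+y_R)]-F(\alpha,\alpha')-q\,\partial_\alpha F(\alpha,\alpha')\\
&\le F(\alpha+s,\alpha')-F(\alpha,\alpha')-s\,\partial_\alpha F(\alpha,\alpha')+2(s-q)Y\\
&\le\int_0^s\big[\partial_\alpha F(\alpha+t,\alpha')-\partial_\alpha F(\alpha,\alpha')\big]\,dt+s^2Y.
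\end{aligned}
$$

Since $\partial_\alpha F$ stays in an interval of length $Y$, the integrand has average at most $tY/\eta$ over $\alpha\in[0,\eta]$. Unconditionally, then,

$$
E[I^+_{w+\zeta}(R)]\le\frac{s^2Y}{2\eta}+s^2Y\le\frac{2q^2Y}{\eta}.
$$

The same calculation with $N_i'$ and $\partial_{\alpha'}F\in[-Y,0]$ treats $I^-$. Applying Claim 3.4 for each value of $\zeta$ gives

$$
E[I^\pm_{w+\zeta}(S)]\le2pqY/\eta+5(p/q)^{1/3}pY. \tag{10}
$$

Insert (9) and (10) in Claim 3.3 and use $p\le q$. $\square$

## 4 Upper Bound from a Short List of Scenarios

Fix $0<\varepsilon\le1/2$, and set

$$
\delta=\varepsilon/12,\qquad M=\lceil1/\delta\rceil,\qquad\tau=\lceil\ln(1/\delta)\rceil.
$$

Let $1/p$ be the least power of two that is at least $2\cdot10^6\,\tau^4\delta^{-5}$, and let $T=\tau/p$.

Let $F_i^{-1}$ be the quantile function of $\Phi_i$. The *level* $m\in\{1,\dots,M\}$ of link $i$ is the capacity

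$$
\mu_i(m)=M\int_{(m-1)/M}^{m/M}F_i^{-1}(t)\,dt.
$$

Sparse sets are obtained by standard hashing (see Carter and Wegman [4]). Put $\ell=\lceil\log_2n\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\ell/p$, and fix an additive subgroup $W$ of size $p|\mathbb F|$. Let $h_i$ be the polynomial of degree less than $\ell$ whose coefficients are the binary digits of $i-1$. For independent uniform $\omega_0,\omega_1,\omega_2\in\mathbb F$, put

$$
S=\{i:\omega_1h_i(\omega_0)+\omega_2\in W\}.
$$

Then $\Pr(i\in S)=p$. For $i\ne j$, the event $h_i(\omega_0)=h_j(\omega_0)$ has probability at most $p$. For any other $\omega_0$, the two memberships are independent. Hence $S$ is $p$-sparse.

Take independent copies $S_1,\dots,S_T$ of $S$ and independent uniform levels $m_0,\dots,m_T$. Form a scenario $\Psi$ as follows.

1. Set every random link to level $m_0$.
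2. In round $t=1,\dots,T$, reset every link of $S_t$ to level $m_t$.

Enumerating all choices gives a deterministic list $\psi^1,\dots,\psi^N$ of equally likely scenarios, where

$$
N=M\big(M|\mathbb F|^3\big)^T=\big(\varepsilon^{-1}\log_2 n\big)^{O(\varepsilon^{-5}\log^5(1/\varepsilon))}.
$$

The list depends only on $\varepsilon$ and the $n$ marginal distributions.

**Theorem 4.1** *Let $\Phi_i\in[L_i,H_i]$ be independent. For every network problem as in Section 2, with $f$ finite on the box and price bound $K$,*

$$
\Big|\frac1N\sum_{j=1}^Nf(\psi^j)-E[f(\Phi)]\Big|\le\varepsilon\Lambda. \tag{11}
$$

*In particular,*

$$
E[f(\Phi)]\ \le\ \frac1N\sum_{j=1}^Nf(\psi^j)+\varepsilon\Lambda\ \le\ E[f(\Phi)]+2\varepsilon\Lambda. \tag{12}
$$

**Proof:** Basic flows are bounded uniformly on the box. Infinite capacities may therefore be replaced by large finite ones without changing $f$, and the optimal prices remain optimal. Then $f=f_K$.

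We prove (11) for $f_K$ with arbitrary costs and arbitrary $K>0$. Both sides are continuous and positively homogeneous in $(c,K)$, so integer costs and integer $K$ suffice. Apply Claim 3.1. Its affine part contributes no error, because $E[\Psi]=E[\Phi]$. Put

$$
w(\phi)=w^0+\sum_i\phi_id_i,\qquad y_i=(H_i-L_i)|d_i|,
$$

so that $Y=3\Lambda$. Choose $\eta=\delta$ and $q=\delta^2/(24\tau)$. The choice of $p$ gives $(p/q)^{1/3}\le\delta/(40\tau)$. The bound in Claim 3.5 is thus at most $pY\delta/\tau=\delta Y/T$.

Let $Z$ assign an independent uniform level to every link. Coupling through quantiles gives $E|Z_i-\Phi_i|\le(H_i-L_i)/M$. Hence

$$
\big|E[g(w(Z))]-E[g(w(\Phi))]\big|\le\delta Y. \tag{13}
$$

Take $Z$ independent of the rounds. Let $Z^t$ be the result of applying rounds $t+1,\dots,T$ to $Z$, so that $Z^T=Z$. Fix $t\ge1$ and put $w=w(Z^t)$. Define

$$
z_i=\begin{cases}\big(\mu_i(m_t)-Z_i\big)d_i&\text{if }i\notin S_{t+1}\cup\dots\cup S_T,\\0&\text{otherwise.}\end{cases}
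$$

Then $|z_i|\le y_i$ and $w(Z^{t-1})=w+\sum_{i\in S_t}z_i$. Consequently,

$$
\bar g(w(Z^{t-1}))-\bar g(w(Z^t))=\sum_{i\in S_t}\big[\bar g(w+z_i)-\bar g(w)\big]+\bar I_w(z;S_t).
$$

The set $S_t$ is independent of $(w,z_1,\dots,z_n)$. For each single $i$, replacing $Z_i$ by $\mu_i(m_t)$ leaves the distribution of $Z$ unchanged. So $w+z_i$ and $w$ have the same distribution, and the sum has expectation zero.

By Claim 3.5, applied conditionally on $(w,z_1,\dots,z_n)$, the last term has expectation at most $\delta Y/T$ in absolute value. Adding over the rounds gives

$$
\big|E[\bar g(w(Z^0))]-E[\bar g(w(Z))]\big|\le\delta Y. \tag{14}
$$

By (8), replacing $\bar g$ by $g$ at both ends of (14) adds at most $\delta Y$.

Finally, $Z^0$ and $\Psi$ differ only at links that no round selects. Each link has this property with probability $(1-p)^T\le e^{-\tau}\le\delta$. Therefore

$$
\big|E[g(w(\Psi))]-E[g(w(Z^0))]\big|\le\delta Y.
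$$

The four errors total $4\delta Y=\varepsilon\Lambda$. $\square$

Because the list does not depend on the supplies, it can also be used to choose the first-stage decision.

**Corollary 4.2** *Suppose that a first-stage decision determines the supplies, and that the assumptions of Theorem 4.1 hold with a common $K$ for all feasible decisions. Any decision that is optimal for the scenarios $\psi^1,\dots,\psi^N$ has true expected cost within $2\varepsilon\Lambda$ of the optimum.*

**Proof:** By (11), the two objective functions differ by at most $\varepsilon\Lambda$ at every feasible decision. $\square$

## 5 Examples

Our constants are far too large for numerical tests, so the comparisons here are analytic. In both examples, each $\Phi_i$ is uniform on $\{0,1\}$, $K=1$ and $\Lambda=n$.

First, send $n/2$ units from one node to another. There are $n$ parallel random links of cost zero and one uncapacitated link of cost one. Then

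$$
f(\phi)=\Big(\frac n2-\sum_i\phi_i\Big)^+,\qquad E[f(\Phi)]\le\frac{\sqrt n}4.
$$

The bound of [5] moves all random links together and equals $n/4$. Its error is therefore $(1/4-o(1))\Lambda$. With $k$ disjoint copies of this network, it uses $2^k$ scenarios and has the same error relative to $\Lambda$. The error of (12) is at most $2\varepsilon\Lambda$ for every number of copies.

On other instances the bound of [5] may be the smaller one. However, (12) never exceeds it, or any other valid upper bound, by more than $2\varepsilon\Lambda$.

The second example shows that the length of the list must grow with $n$.

**Proposition 5.1** *Let the $\Phi_i$ be independent and uniform on $\{0,1\}$. Suppose that a fixed weighted average over $N$ scenarios in $[0,1]^n$ approximates $E[f(\Phi)]$ with error less than $\Lambda/64$ for every network with $K=1$. Then $N>\log_8(n/2)$.*

**Proof:** Divide $[0,1]$ into eight equal intervals, and classify each link by the intervals containing its $N$ capacities. If $8^N\le n/2$, we can form $r\ge n/4$ disjoint pairs $(i,j)$ of links from the same class.

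Consider two maximum flow problems, with unused links left isolated. In the first, each pair forms a two-link path from source to sink, so $f_1(\phi)=-\sum\min(\phi_i,\phi_j)$. In the second, the first link of each pair joins source to sink directly, so $f_2(\phi)=-\sum\phi_i$.

In every listed scenario, $f_1-f_2\le r/8$. On the other hand, $E[f_1(\Phi)-f_2(\Phi)]=r/4$. One of the two errors is thus at least $r/16\ge\Lambda/64$. $\square$

## 6 Conclusion

For independent bounded capacities and a finite recourse function, a guaranteed upper bound with error at most $2\varepsilon\Lambda$ needs only polylogarithmically many flow problems for each fixed $\varepsilon$. The reason is that, after slight smoothing, a sparse set of capacity changes has almost no interaction on average, wherever the links lie in the network.

The guarantee is additive. It gives a small relative error when $\Lambda$ is at most a constant multiple of $|E[f(\Phi)]|$, and it says little about costs driven by rare events. Two questions remain open: whether $O(\log n)$ scenarios suffice for fixed $\varepsilon$, and whether the dependence on $\varepsilon$ can be reduced enough for practical use.
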